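\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Byzantine-Robust Clustered Federated Learning\\ with Minimax Error at Every Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Federated Learning with $m$ machines, of which an $\alpha$ fraction is Byzantine and the rest form $k$ hidden clusters, each with its own strongly convex loss on $\R^d$. Tao, Yang and Kulkarni (2023) proved convergence in this model from a warm start, for clusters so far apart that a machine can recognize its own cluster. We remove both requirements and determine the minimax error at every separation. Our algorithm needs only $4k$ data points per machine and gradients with bounded covariance. Measure the error and the separation in units of the noise level of one machine, and let $s$ be the separation capped at one. For fixed $k$, cluster proportions and condition number, and for $m$ above $d$ times a logarithmic factor, the minimax error is of order
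\[
\min\Big\{\alpha^{\frac1{4k-2}},\frac{\alpha}{s^{4k-3}}\Big\}
+\min\Big\{m^{-\frac1{4k-2}},\frac{1}{\sqrt m\,s^{2k-2}}\Big\}
+\min\Big\{\Big(\alpha+\frac dm\Big)^{\frac14},\frac{\sqrt{\alpha+d/m}}{s^{k-1}}\Big\}.
\]
The algorithm attains this rate without knowing $s$. For sub-exponential gradients we determine the rate up to logarithmic factors.
\end{abstract}

\section{Introduction}

In Federated Learning (FL), a center machine trains models on data that stays with many worker machines \cite{mcmahan}. Collaboration matters most when each machine has too little data to learn alone.

Two difficulties stand in its way. First, some machines may be Byzantine and send arbitrary messages \cite{blanchard,yin}. Second, the normal machines may have different tasks. A common model for the second difficulty partitions the machines into $k$ unknown clusters \cite{ifca}.

Tao, Yang and Kulkarni \cite{tao} treat both difficulties together. Their algorithm assigns each machine to a cluster and aggregates gradients robustly inside each cluster. Misassigned machines count as Byzantine. As a result, the error bound does not vanish as $m\to\infty$, even without an attack. With $n$ data points per machine, the optimal parameters must also be about $n^{-1/5}$ apart. The authors leave open the dependence on the dimension, a lower bound, and the removal of the warm start.

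In this work we address all three questions and also drop the separation assumption. Our algorithm never assigns a machine to a cluster. It multiplies statistics computed from independent blocks of a machine's data, and such products are unbiased for the corresponding products of cluster means. Once the separation is of order $n^{-1/2}$, the algorithm attains the rate that is optimal for known clusters. Below this threshold no method can classify machines reliably, but the $k$ models can still be learned. We find the optimal error throughout that range and prove a matching lower bound.

\section{Related work}

\textbf{Clustering in Federated Learning:} The IFCA algorithm \cite{ifca} alternates between assigning machines and updating models, starting near the optima. SR-FCA \cite{srfca} avoids the warm start by clustering locally trained models, so it needs these models to be accurate.

\textbf{Robustness in Federated Learning:} For one cluster, \cite{yin} analyzed the coordinate-wise median and trimmed mean. For bounded covariance, \cite{zhu} proved the lower bound $\sqrt{\alpha/n+d/(mn)}$ and attained it up to a logarithmic factor.

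\textbf{Robust Clustering in Federated Learning:} Our model goes back to \cite{ghosh19}, and \cite{tao} is the result we improve. Werner et al.\ \cite{werner} cluster gradients by thresholding and also cover non-convex losses. Their analysis needs separation above the noise level. Related centralized work includes robust clustering of separated mixtures \cite{dklp}, list decoding \cite{csv,dmitriev} and robust mixed linear regression from batches \cite{kong}. We use the list decoder of \cite{csv} as a subroutine.

\textbf{Mixtures without separation:} Several of our tools come from work on uncorrupted mixtures. Groups of $2k-1$ observations identify a $k$-component mixture, and smaller groups need not \cite{rss,vs}; see \cite{wei} for parametric rates. The exponents $1/(4k-2)$ and $2k-2$ in the middle term of our rate are known from one-dimensional problems \cite{hk,wy,bgy}. The closest result is that of Doss et al.\ \cite{doss}, who found the worst-case rate $(d/m)^{1/4}+m^{-1/(4k-2)}$ for Gaussian location mixtures with bounded centers. They left adaptation to the separation in high dimension open. Separation-dependent bounds for Gaussian mixtures have since appeared in \cite{nlrh,latent,locscale}.

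We borrow from \cite{doss} the scheme of estimating a subspace and then fitting moments in it. Comparing atomic measures through test polynomials follows \cite{wy}, and lifting a low-dimensional solution by interpolation appears in \cite{fanli}. To our knowledge, the terms $\alpha/s^{4k-3}$ and $\sqrt{\alpha+d/m}/s^{k-1}$ are new, as is a minimax theorem at all separations for general strongly convex losses.

\section{Problem formulation}\label{setup}

There are $m$ worker machines. A fixed set of at most $\alpha m$ of them is Byzantine. The others are normal and form unknown clusters $S_1^*,\dots,S_k^*$, where $k\ge2$ and $|S_j^*|\ge pm$. Each machine in $S_j^*$ holds at least $n$ i.i.d.\ points from $\mathcal D_j^*$, independently of the other normal machines. The parameter space $\Theta\subset\R^d$ is convex and compact with diameter $D$. For a loss $f(\theta;z)$, put
\[
F^j(\theta)=\E_{z\sim\mathcal D_j^*}f(\theta;z),\qquad
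\theta_j^*=\arg\min_{\theta\in\Theta}F^j(\theta),\qquad
\Delta=\min_{j\ne l}\|\theta_j^*-\theta_l^*\|\ge0 .
\]
An algorithm returns exactly $k$ points $\theta_1,\dots,\theta_k$. Its error is
\[
\dist=\max_{j\in[k]}\min_{l\in[k]}\|\theta_l-\theta_j^*\|.
\]
If $\dist<\Delta/2$, then after relabeling $\|\theta_j-\theta_j^*\|\le\dist$ for all $j$, which is the form of guarantee in \cite{tao}.

The Byzantine machines may collude. They know the distributions, the clusters, the algorithm, and the data of all machines contacted so far, including those contacted at the same time. They do not know the data of normal machines that have not been contacted yet. The re-sampling argument of \cite{tao} likewise needs unused data to be hidden.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable, and $\Pi$ for Euclidean projection.

\section{Algorithm}\label{algorithm}

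Algorithm \ref{alg} keeps $k$ models. Each iteration contacts five fresh random cohorts of machines, so every machine takes part at most once. A contacted machine splits its data into $4k$ blocks. For each block it sends the average gradients at all $k$ models, stacked into one vector of $\R^{kd}$. A normal machine of cluster $j$ thus sends i.i.d.\ vectors $X_1,\dots,X_{4k}$ with a mean $\mu_j$ that depends only on $j$.

The center machine estimates the set $\{\mu_1,\dots,\mu_k\}$ from the following statistics.

\begin{definition}[Gated product]\label{def.gate}
Given a finite list $\mathcal C\subset\R^{kd}$ with linear span $U$ and a radius $R$, the gate of a machine at $c\in\mathcal C$ is
\[
G_c=\prod_{t=2k+1}^{4k}\mathbf 1\{\|\Pi_UX_t-c\|\le R\}.
\]
A gated product is a statistic $G_c\,\varphi_1(X_1)\cdots\varphi_t(X_t)$ with $t\le2k$.
\end{definition}

The gate suppresses distant clusters. Because it uses its own blocks, it only reweights the clusters and does not move their means.

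The aggregation rule has five steps, one per cohort. Appendix \ref{pf.claim} specifies them in full.
\begin{enumerate}
\item List decoding gives coarse centers for the gates.
\item Gated products of order two give a low-dimensional subspace close to all $\mu_j$.
\item Gated products of order $2k-1$ in this subspace give $k$ pilot estimates.
\item Each block is mapped to a bounded scalar tag, and the mean tag of each cluster is estimated.
\item Interpolation at the estimated tags gives each machine a \emph{signed membership} in each cluster, whose mean is nearly zero on the other clusters. A robust average weighted by these memberships gives the final estimate.
\end{enumerate}

The estimates carry no cluster labels. Each one therefore selects the current model at which its projected gradient step is shortest, and takes that step.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\Input{$k,p,\alpha,\sigma,q,L_F,\delta,T$, and arbitrary $\theta_1^{(0)},\dots,\theta_k^{(0)}\in\Theta$}
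Set $\tau=k\sigma\sqrt{8q/n}$, $M_t=\lfloor\frac m{20}((T-t)^{-2}+T^{-1})\rfloor$ and $u_t=\log(30(T-t)^2/\delta)$\\
Draw disjoint cohorts uniformly at random, five of size $M_t$ for each $t<T$\\
\For{$t=0,\dots,T-1$}{
Contact the five cohorts of iteration $t$ one after another\\
Each normal machine forms $4k$ blocks of $\lfloor n/(4k)\rfloor$ points and sends the block averages of $\tau^{-1}(\nabla f(\theta_1^{(t)};z),\dots,\nabla f(\theta_k^{(t)};z))$\\
Aggregate with confidence parameter $u_t$ to get $\hat\mu_1,\dots,\hat\mu_k$, and write $\tau\hat\mu_l=(g_{l1},\dots,g_{lk})$\\
For $l,a\in[k]$ put $\theta_{la}=\Pi_\Theta(\theta_a^{(t)}-g_{la}/L_F)$\\
For $l\in[k]$ set $\theta_l^{(t+1)}=\theta_{la}$, where $a$ minimizes $\|\theta_{la}-\theta_a^{(t)}\|$
}
\Return $\theta_1^{(T)},\dots,\theta_k^{(T)}$
\caption{Byzantine-Robust Clustered Learning with Signed Memberships}\label{alg}
\end{algorithm}

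\section{Theoretical guarantees}\label{theory}

We make two assumptions.

\begin{assumption}\label{as.1}
Each $F^j$ is $\lambda_F$-strongly convex and $L_F$-smooth on $\R^d$. We write $\kappa=L_F/\lambda_F$.
\end{assumption}

\begin{assumption}[Directional moments]\label{as.2}
For some $q\ge2$, all $j$, all $\theta\in\Theta$ and all unit vectors $v$, a point $z\sim\mathcal D_j^*$ satisfies $\E\nabla f(\theta;z)=\nabla F^j(\theta)$ and
$\|\langle v,\nabla f(\theta;z)-\nabla F^j(\theta)\rangle\|_{L^q}\le\sigma$.
\end{assumption}

For $q=2$ this says that the gradient covariance is at most $\sigma^2I$. We need neither smoothness of the individual losses nor a bound on their variance.

\begin{definition}[Rate function]
Let $r=2k-1$ and $q'=q/(q-1)$, with $q'=1$ for $q=\infty$. For $u\ge1$ put $\xi=\sqrt{u/m}$ and $\zeta=\max\{\alpha^{1/q'},\sqrt{(d+u)/m}\}$. For $s\in[0,1]$ define
\[
\rho_q(s)=\min\Big\{\alpha^{\frac1{rq'}},\frac{\alpha}{s^{rq'-1}}\Big\}
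+\min\Big\{\xi^{\frac1r},\frac{\xi}{s^{r-1}}\Big\}
+\min\Big\{\zeta^{\frac12},\frac{\zeta}{s^{k-1}}\Big\}.
\]
At $s=0$ each minimum is its first entry.
\end{definition}

\begin{theorem}\label{thm.upper}
There is an absolute constant $C$ such that the following holds with $K=(\kappa/p)^C$. Suppose Assumptions \ref{as.1} and \ref{as.2} hold, $\delta\in(0,1)$, and
\[
n\ge4k,\qquad \alpha\le0.9p,\qquad m\ge KT\big(d+\log(T/\delta)\big).
\]
Put $u=\log(e/\delta)$ and $\omega=K\sigma\sqrt q/(\lambda_F\sqrt n)$. For every initialization and every $\Delta\ge0$, with probability at least $1-\delta$, Algorithm \ref{alg} achieves
\[
\dist\le\kappa D\Big(1-\frac1{2\kappa}\Big)^T+\omega\,\rho_q\Big(\min\Big\{1,\frac\Delta\omega\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app.upper}. The algorithm does not use $\Delta$. The first term is dominated by the second once $T\ge2\kappa\log(\kappa D\lambda_F\sqrt{mn}/\sigma)$. For $\Delta\ge\omega$ the second term is at most $3\omega\zeta$, which depends polynomially on $\kappa/p$.

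\subsection{Bounded covariance analysis}

For $q=2$ and constant $\delta$, the function $\rho_2$ is, up to constants, the rate in the abstract. Each of its terms is necessary.

\begin{theorem}\label{thm.lower}
For each $k\ge2$ there are $c_k,C_k>0$ with the following property. Let $\alpha\le p\le1/(2k)$, $m\ge C_kd$, $n\ge1$ and $\Delta_0\ge0$. Put $u=1$ and $s=\min\{1,\lambda_F\Delta_0\sqrt n/\sigma\}$. Let $f(\theta;z)=\frac{\lambda_F}2\|\theta-z\|^2$, and let $\Theta$ be a ball of diameter at least $C_k(\Delta_0+\sigma/(\lambda_F\sqrt n))$. For every algorithm, even one that collects all the data, there is an instance with $\Delta\ge\Delta_0$ and gradient covariance at most $\sigma^2I$ on which
\[
\mathbb P\Big(\dist\ge c_k\frac{\sigma}{\lambda_F\sqrt n}\,\rho_2(s)\Big)\ge\frac14 .
\]
The same holds for Gaussian instances with $\rho_\infty$ in place of $\rho_2$.
\end{theorem}

The proof is in Appendix \ref{app.lower}. For $a\ge1$ we have $\rho_2(s/a)\le a^{2r}\rho_2(s)$. So wherever both theorems apply, with $T$ as above, the minimax error is
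\[
\frac{\sigma}{\lambda_F\sqrt n}\,\rho_2(s)
\]
up to a factor that depends only on $k$, $p$ and $\kappa$.

Letting $m\to\infty$ isolates the cost of the attack. It has three regimes:
\[
\rho_2(s)\asymp
\begin{cases}
\alpha^{1/(4k-2)}, & s\le\alpha^{1/(4k-2)},\\
\alpha/s^{4k-3}, & \alpha^{1/(4k-2)}\le s\le\alpha^{1/(6k-4)},\\
\sqrt\alpha/s^{k-1}, & \alpha^{1/(6k-4)}\le s\le1.
\end{cases}
\]

The aggregation rule uses nets of size exponential in $d$. They can be avoided at a price in the dimension term alone.

\begin{theorem}\label{thm.poly}
Let $q=2$. There is a variant of Algorithm \ref{alg} for which Theorem \ref{thm.upper} holds with $d$ replaced by $d^2\log(2dT/\delta)$, both in $\zeta$ and in the condition on $m$. For fixed $p$, its aggregation rule takes time polynomial in $m$ and $d$, apart from two feasibility problems whose size depends only on $p$.
\end{theorem}

The proof is in Appendix \ref{app.poly}.

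\subsection{Sub-exponential analysis}

Call the gradients $\sigma_0$-sub-exponential if Assumption \ref{as.2} holds for every $q\ge2$ with $\sigma=q\sigma_0$. Gaussian mean estimation and linear regression with standard Gaussian covariates and Gaussian noise are examples in which $\sigma_0$ does not depend on $d$.

\begin{corollary}\label{cor}
For $\sigma_0$-sub-exponential gradients, Theorem \ref{thm.upper} holds with $e\rho_\infty$ in place of $\rho_q$ and with $\omega=K\sigma_0(\log m)^{3/2}/(\lambda_F\sqrt n)$.
\end{corollary}

\begin{proof}
Take $q=\log m$. If $\alpha<1/m$, there is no Byzantine machine and we run the algorithm with $\alpha=0$. Otherwise $a:=\alpha^{1/q'}\le e\alpha$. The first term of $\rho_q$ equals $\min\{a^{1/r},s(a/s^r)^{q'}\}$, which is at most $\min\{a^{1/r},as^{1-r}\}$. Hence $\rho_q\le e\rho_\infty$.
\end{proof}

By the Gaussian case of Theorem \ref{thm.lower}, this is optimal up to powers of $\log m$ for fixed $k,p,\kappa$.

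\subsection{Comparison with existing algorithms}

We treat $p$, $\lambda_F$, $L_F$ and $\delta$ as constants here.

Both theorems of \cite{tao} require an initial error of at most $\Delta/(4\sqrt\kappa)$, a separation of order at least $n^{-1/5}$, and $\alpha<p/8$. Theorem \ref{thm.upper} allows any initialization, any separation and $\alpha\le0.9p$. Its conditions on $\alpha$ and $n$ are optimal up to constants. At $\alpha=p$ the Byzantine machines can impersonate a further cluster, and at $n=2k-2$ the clusters need not be identifiable \cite{rss,vs}.

The trimmed-mean theorem of \cite{tao} assumes that each gradient coordinate is sub-exponential, with parameter $\sigma_1$ say. It gives the error
\[
\tilde{\mathcal O}\Big(\sigma_1d\Big(\frac{\alpha}{\sqrt n}+\frac1{\sqrt{mn}}+\frac{\eta^2}{\Delta^4n^{3/2}}\Big)\Big),
\]
where $\eta^2$ bounds the variance of the loss. The last term comes from misassigned machines. For $\Delta\ge\omega$, Corollary \ref{cor} gives
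\[
\tilde{\mathcal O}\Big(\sigma_0\Big(\frac\alpha{\sqrt n}+\sqrt{\frac d{mn}}\Big)\Big).
\]
The coordinate-wise assumption always implies $\sigma_0=\mathcal O(\sigma_1\sqrt d)$, and $\sigma_0=\mathcal O(\sigma_1)$ in the two examples above. So the Byzantine term improves by a factor of at least $\sqrt d$, and by $d$ in those examples. The misassignment term disappears.

The median theorem of \cite{tao} assumes bounded skewness. Its bound is linear in $\alpha$ and has an additional term of order $1/n$ that does not decrease with $m$. Our bound for $q=2$ has no such term and needs no skewness bound. It scales as $\sqrt\alpha$, which is unavoidable under two moments. Neither bound implies the other.

The clustering bound of \cite{werner} also has a term that does not decrease with the number of machines. It adds $\sigma^3/\Delta$ to the squared error, where in their notation $\sigma^2$ is the total variance of a message. For $\Delta\ge\omega$ and $q=2$ our error is $\mathcal O(\sigma\sqrt{\alpha/n+d/(mn)})$. This matches the single-cluster lower bound of \cite{zhu} with no logarithmic loss.

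\section{Limitations and future directions}

Our bounds are sharp in $\alpha$, $m$, $n$, $d$ and $\Delta$, but not in $k$, $p$ and $\kappa$. We do not know whether the optimal dependence on $d$ can be reached in polynomial time. The analysis does not cover an adversary who reads the data of machines before they are contacted. The algorithm learns the $k$ models and does not label the machines. Finally, our constants are large and we have run no experiments. A practical version of signed memberships would be of interest.

\newpage
\appendix
\noindent\textbf{\huge Appendix}

\section{Proof of Theorem \ref{thm.upper}}\label{app.upper}

We first derive the theorem from a guarantee for the aggregation rule, and then prove that guarantee. In this appendix and in Appendix \ref{app.poly}, $x\lesssim y$ means $x\le p^{-C}y$ for an absolute constant $C$. Since $2\le k\le1/p$, this absorbs absolute constants and fixed powers of $k$.

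\subsection{One-step analysis}

Call a cohort of size $M$ \emph{typical} for the parameter $u$ if it has at least $0.98pM$ machines from each cluster and at most $\min\{0.92pM,\,2\alpha M+3u\}$ Byzantine machines.

\begin{claim}\label{claim}
There is an absolute constant $C$ such that the following holds with $K_1=p^{-C}$. Let $u\ge1$ and $M\ge K_1(d+u)$, and let five typical cohorts of size $M$ be contacted in turn. Suppose each normal machine of cluster $j$ sends i.i.d.\ vectors $X_1,\dots,X_{4k}\in\R^{kd}$, whose law depends only on $j$, with mean $\mu_j$ and $\|\langle v,X_1-\mu_j\rangle\|_{L^q}\le1$ for all unit $v$. Let $\rho$ denote $\rho_q$ with $M$ in place of $m$, and put
\[
\Gamma=\min_{j\ne l}\|\mu_j-\mu_l\|,\qquad E=\max_j\min_l\|\hat\mu_l-\mu_j\|.
\]
With probability at least $1-5e^{-u}$:
\begin{enumerate}
\item[(i)] $E\le K_1\rho(0)$;
\item[(ii)] if $\Gamma\ge K_1\rho(0)$, then $E\le K_1\rho(\min\{1,\Gamma/K_1\})$.
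\end{enumerate}
\end{claim}

\paragraph{The claim applies in every iteration.}
The cohorts exist because $5\sum_tM_t\le\frac m4(\frac{\pi^2}6+1)\le m$. Also $M_t\ge m/(40T)\ge K_1(d+u_t)$ when $K$ is large enough.

The inequalities of Hoeffding and Bernstein hold for sampling without replacement \cite{hoeffding}. They show that each cohort of iteration $t$ is typical with probability at least $1-2e^{-u_t}$. We condition on the choice of cohorts. By Section \ref{setup}, the normal data of a cohort is independent of everything that happened before it was contacted.

Rio's inequality \cite{rio} states that $\|\sum_iN_i\|_{L^q}^2\le(q-1)\sum_i\|N_i\|_{L^q}^2$ for independent centered $N_i$. The noise of one stacked gradient has $L^q$ norm at most $\sigma\sqrt k$ in each unit direction, and a block has at least $n/(8k)$ points. So the noise of a block average has norm at most $\tau$, and the claim applies with
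\[
\mu_j=\tau^{-1}\big(\nabla F^j(\theta_1^{(t)}),\dots,\nabla F^j(\theta_k^{(t)})\big).
\]
The total failure probability is at most $\sum_t15e^{-u_t}\le\delta$. We work on the complementary event. Write $E^{(t)}$, $\Gamma^{(t)}$ and $\rho^{(t)}$ for the quantities of iteration $t$.

\paragraph{A potential.}
The map $\mathcal T_j\theta=\Pi_\Theta(\theta-\nabla F^j(\theta)/L_F)$ is a $(1-1/\kappa)$-contraction with fixed point $\theta_j^*$. Hence $\phi_j(\theta)=\|\theta-\mathcal T_j\theta\|$ is 2-Lipschitz and satisfies
\begin{equation}\label{eq.res}
\phi_j(\mathcal T_j\theta)\le(1-1/\kappa)\phi_j(\theta),\qquad \|\theta-\theta_j^*\|\le\kappa\phi_j(\theta).
\end{equation}
Let $\Phi_t=\max_j\min_a\phi_j(\theta_a^{(t)})$, so that $\Phi_0\le D$.

Fix $j$ and choose $l$ with $\|\hat\mu_l-\mu_j\|\le E^{(t)}$. Then $\|\theta_{la}-\mathcal T_j\theta_a^{(t)}\|\le\tau E^{(t)}/L_F$ for every $a$. The index $a$ selected for $l$ therefore has $\phi_j(\theta_a^{(t)})\le\Phi_t+2\tau E^{(t)}/L_F$. By \eqref{eq.res} and the Lipschitz bound,
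\begin{equation}\label{eq.step}
\Phi_{t+1}\le(1-1/\kappa)\Phi_t+4\tau E^{(t)}/L_F.
\end{equation}

Next suppose $\Phi_t\le\Delta/(4\kappa)$, and let $j\ne l$. Some current model $\theta$ has $\phi_j(\theta)\le\Delta/(4\kappa)$. By \eqref{eq.res}, $\|\theta-\theta_j^*\|\le\Delta/4$, and so $\phi_l(\theta)\ge3\Delta/(4\kappa)$. Hence
\[
\|\nabla F^j(\theta)-\nabla F^l(\theta)\|\ge L_F\|\mathcal T_j\theta-\mathcal T_l\theta\|\ge\lambda_F\Delta/2 .
\]
Thus $\Gamma^{(t)}\ge\Gamma_*:=\lambda_F\Delta/(2\tau)$ whenever $\Phi_t\le\Delta/(4\kappa)$.

\paragraph{The error of one iteration.}
Put $s=\min\{1,\Gamma_*/(96\kappa K_1)\}$. Each of the three minima in $\rho^{(t)}(s)$ equals its first entry whenever that entry is at least $s$. Therefore $\rho^{(t)}(0)\le3s+\rho^{(t)}(s)$. We show that
\begin{equation}\label{eq.err}
E^{(t)}\le2K_1\rho^{(t)}(s)+\frac{\lambda_F\Phi_t}{8\tau}.
\end{equation}
If $\rho^{(t)}(0)\ge6s$, then $\rho^{(t)}(0)\le2\rho^{(t)}(s)$, and (i) gives \eqref{eq.err}. Otherwise $K_1\rho^{(t)}(0)<\Gamma_*/(16\kappa)$, and there are two cases. If $\Phi_t>\Delta/(4\kappa)$, then $\Gamma_*/(16\kappa)<\lambda_F\Phi_t/(8\tau)$, and (i) again suffices. If $\Phi_t\le\Delta/(4\kappa)$, then $\Gamma^{(t)}\ge\Gamma_*\ge K_1\rho^{(t)}(0)$. Now (ii) gives \eqref{eq.err}, since $\rho^{(t)}$ is nonincreasing.

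\paragraph{Iteration.}
We have $M_t\ge m/(20(T-t)^2)$ and $u_t\le4(T-t)u$. Hence $\rho^{(t)}\le9(T-t)^2\rho_q$. Combining \eqref{eq.step} and \eqref{eq.err},
\[
\Phi_{t+1}\le\Big(1-\frac1{2\kappa}\Big)\Phi_t+\frac{72K_1\tau}{L_F}(T-t)^2\rho_q(s).
\]
Since $\sum_{i\ge1}i^2(1-\frac1{2\kappa})^{i-1}\le16\kappa^3$, we obtain
\[
\dist\le\kappa\Phi_T\le\kappa D\Big(1-\frac1{2\kappa}\Big)^T+\frac{1152\,\kappa^3K_1\tau}{\lambda_F}\rho_q(s).
\]
For $K$ large enough, the last prefactor is at most $\omega$ and $s\ge\min\{1,\Delta/\omega\}$. This proves the theorem. \qed

\subsection{Proof of Claim \ref{claim}}\label{pf.claim}

Here $\xi$ and $\zeta$ are computed with $M$ in place of $m$. Put $\epsilon=\max\{\alpha^{1/q'},\xi\}$, so that $\epsilon\le\zeta\le1$. No implied constant below depends on $K_1$, which is chosen last. The norm of a multilinear form is its largest absolute value on unit vectors. We need three lemmas.

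\begin{lemma}\label{lem.clip}
Let $t\le2k$ and $J\lesssim1$. Suppose each machine $i$ of a typical cohort provides a $t$-linear form $Z_i$ on a normed space of dimension $h$. Suppose the forms of normal machines are independent, have norm at most $B_0\in(0,\infty]$, and satisfy $\|Z_i(\ell_1,\dots,\ell_t)\|_{L^q}\le1$ for all unit $\ell_1,\dots,\ell_t$. Let $A=M^{-1}\sum_{i\text{ normal}}\E Z_i$. The center machine can compute $\hat A$ such that, with probability at least $1-e^{-u}/J$,
\[
\|\hat A-A\|\lesssim\min\{\alpha^{1/q'},\alpha B_0\}+\sqrt{(h+u)/M}.
\]
\end{lemma}

\begin{proof}
Take a $\frac1{2t}$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(1+4t)^h$. The norm of a $t$-linear form is at most twice its largest absolute value on $\mathcal N^t$. Put
\[
u'=u+\log(2J|\mathcal N|^t)\lesssim h+u,\qquad \beta=\min\{\alpha^{-1/q},B_0,\sqrt{M/u'}\}.
\]
For each tuple in $\mathcal N^t$, clip the values of all $Z_i$ to $[-\beta,\beta]$ and average them.

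The clipping bias is zero if $\beta=B_0$. It is at most $\beta^{1-q}=\alpha\beta$ if $\beta=\alpha^{-1/q}$, and at most $1/\beta=\sqrt{u'/M}$ in the remaining case. The Byzantine machines contribute at most $(2\alpha+3u/M)\beta$. By Bernstein's inequality, the normal part deviates from its mean by $\mathcal O(\sqrt{u'/M}+\beta u'/M)$ except with probability $2e^{-u'}$.

By a union bound, all averages are within $\mathcal O(\alpha\beta+\sqrt{u'/M})$ of the values of $A$. Let $\hat A$ be a form that minimizes the largest deviation from these averages. Then $\|\hat A-A\|$ is at most four times that bound.
\end{proof}

\begin{lemma}\label{lem.gate}
Let $\mathcal C$ have at most $J$ points, and suppose each $\mu_j$ is within $R_0$ of some $c(j)\in\mathcal C$. Use $R=R_0+10\sqrt{J/p}$ in Definition \ref{def.gate}, and put
\[
H=5R,\qquad \Lambda_{cj}=\max\{1,\|\mu_j-c\|/(4R)\}.
\]
A machine of cluster $j$ satisfies $\mathbb P(\|\Pi_UX_1-c(j)\|>R)\le p/100$. For all $c\in\mathcal C$ and unit $v$, it also satisfies
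\[
\|G_c\|_{L^q}\le\Lambda_{cj}^{-2k},\qquad \|\langle v,X_1-c\rangle\|_{L^q}\le H\Lambda_{cj}.
\]
\end{lemma}

\begin{proof}
By Minkowski's inequality in $L^{q/2}$, the variable $\|\Pi_U(X_1-\mu_j)\|$ has $L^q$ norm at most $\sqrt J$. Chebyshev's inequality gives the first statement.

Suppose $\Lambda_{cj}>1$. Since $\mu_j$ is within $R_0$ of $U$, the event $\|\Pi_UX_t-c\|\le R$ forces
\[
\|\Pi_U(X_t-\mu_j)\|\ge4R\Lambda_{cj}-2R\ge\sqrt J\Lambda_{cj}.
\]
This has probability at most $\Lambda_{cj}^{-q}$, and the gate uses $2k$ independent blocks. Finally, $\|\langle v,X_1-c\rangle\|_{L^q}\le4R\Lambda_{cj}+1\le H\Lambda_{cj}$.
\end{proof}

Let $w_{cj}$ be the fraction of the cohort in use that belongs to cluster $j$, multiplied by the mean of $G_c$ in cluster $j$. Since $2kp/100\le0.02$, the lemma gives
\begin{equation}\label{eq.w}
0\le w_{cj}\le\Lambda_{cj}^{-2k},\qquad w_{c(j)j}\ge p/2 .
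\end{equation}
Consider a gated product with at most $2k$ factors, each of $L^q$ norm at most $\Lambda_{cj}$ in cluster $j$. By independence of the blocks, it has $L^q$ norm at most one. This verifies the moment condition in every use of Lemma \ref{lem.clip} below.

\begin{lemma}[after Bang \cite{bang}]\label{lem.dir}
For nonzero vectors $a_1,\dots,a_N$, there is a unit vector $v$ in their span with $|\langle v,a_i\rangle|\ge\|a_i\|/N$ for all $i$.
\end{lemma}

\begin{proof}
Choose signs that maximize the norm of $x=\sum_i\pm a_i/\|a_i\|$. Flipping one sign does not increase $\|x\|$, so $|\langle x,a_i\rangle|\ge\|a_i\|$. Since $\|x\|\le N$, we can take $v=x/\|x\|$.
\end{proof}

We now describe and analyze the five steps. Each uses its own cohort. Given that the earlier steps succeeded, each fails with probability at most $e^{-u}$.

\paragraph{Step 1: coarse centers.}
We use the following result \cite[Section 9]{csv}. Suppose that $\gamma M\ge h$ of $M$ points in $\R^h$ are i.i.d.\ with covariance at most $I$, and that the others are adversarial. A polynomial-time algorithm returns $\mathcal O(1/\gamma)$ points. With probability $1-e^{-\Omega(\gamma M)}$, one of them is within $\mathcal O(\sqrt{\log(2/\gamma)/\gamma})$ of the mean.

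Run this algorithm on the vectors $X_1$ with $\gamma=p/2$, and take a union bound over the clusters. The resulting list $\mathcal C$ satisfies the hypothesis of Lemma \ref{lem.gate} with $J,R_0\lesssim1$.

\paragraph{Step 2: a subspace.}
For each $c\in\mathcal C$, apply Lemma \ref{lem.clip} to the matrices $G_c(X_1-c)(X_2-c)^\top/H^2$. This estimates
\[
A_c=H^{-2}\sum_jw_{cj}(\mu_j-c)(\mu_j-c)^\top
\]
with operator norm error $\zeta'\lesssim\zeta$. Let $V$ be spanned by $\mathcal C$ and the top $k$ right singular vectors of every $\hat A_c$. Then $\dim V\lesssim1$.

Since $A_c$ has rank at most $k$, every unit $v\perp V$ has $\|\hat A_cv\|\le\zeta'$, and hence $v^\top A_cv\le2\zeta'$. Taking $c=c(j)$ and using \eqref{eq.w} gives
\begin{equation}\label{eq.sub}
\|\mu_j-\Pi_V\mu_j\|\lesssim\zeta^{1/2}.
\end{equation}

\paragraph{Step 3: pilot estimates.}
For $c\in\mathcal C$, give the affine functions on $V$ the norm $|\ell(c)|+H\|\nabla\ell\|$. Write $[x]$ for the form $(\ell_1,\dots,\ell_r)\mapsto\prod_t\ell_t(x)$. Apply Lemma \ref{lem.clip} to $G_c\prod_{t\le r}\ell_t(\Pi_VX_t)$. This estimates $\sum_jw_{cj}[\Pi_V\mu_j]$ within a known bound $\epsilon'\lesssim\epsilon$.

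\emph{Case $\epsilon'<p/12$.} Choose $\nu_1,\dots,\nu_k\in V$ and real numbers $w'_{cl}$ such that $\sum_lw'_{cl}[\nu_l]$ is within $\epsilon'$ of the estimate for every $c$. The true values are feasible, so such a choice exists, and
\begin{equation}\label{eq.fit}
\Big\|\sum_jw_{cj}[\Pi_V\mu_j]-\sum_lw'_{cl}[\nu_l]\Big\|\le2\epsilon'.
\end{equation}
Fix $i$ and put $\eta=\min_l\|\nu_l-\Pi_V\mu_i\|/k$. We may assume $\eta>0$. By Lemma \ref{lem.dir}, some unit $v\in V$ makes all $x_l'=\langle v,\nu_l-\mu_i\rangle$ satisfy $|x_l'|\ge\eta$. Put $x_j=\langle v,\mu_j-\mu_i\rangle$.

Start with the polynomial $\prod_{l\le k}(1-x/x_l')$, and list in increasing order the points $x_j$ at which it is nonzero. Whenever it has opposite signs at two consecutive points, it has a root between them. We then repeat the factor of one such root. This adds at most $k-1$ factors. The resulting polynomial $P$ has at most $r$ factors and one sign on all listed points. Since $x_i=0$, we get
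\[
P(x_i)=1,\qquad P(x_j)\ge0,\qquad P(x_l')=0\qquad\text{for all }j,l.
\]
Take $c=c(i)$. Each factor, viewed as an affine function on $V$, has norm at most $1+2H/\eta$. Evaluate \eqref{eq.fit} on these factors, padded with the constant one. Using $1+x\le(1+1/r)\max\{1,rx\}$, we get
\[
p/2\le2\epsilon'(1+2H/\eta)^r\le6\epsilon'\max\{1,2rH/\eta\}^r.
\]
As $\epsilon'<p/12$, this gives $\eta\le2rH(12\epsilon'/p)^{1/r}\lesssim\epsilon^{1/r}$.

\emph{Case $\epsilon'\ge p/12$.} Here $1\lesssim\epsilon^{1/r}$, and we do not use the moment estimates. Choose $\nu_1,\dots,\nu_k\in\mathcal C$ so that the balls of radius $R$ around them cover as many of the points $\Pi_UX_1$ of the cohort as possible.

By Lemma \ref{lem.gate} and Hoeffding's inequality, at most $0.02pM$ normal machines lie outside the ball around their own $c(j)$. The choice $c(1),\dots,c(k)$ thus leaves at most $0.94pM$ machines uncovered, and so does ours. Cluster $j$ has at least $0.96pM$ machines in the ball around $c(j)$, so we cover one of them. Hence $\min_l\|\nu_l-\mu_j\|\le3R\lesssim\epsilon^{1/r}$.

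In both cases, by \eqref{eq.sub}, there is a known $K_0$ with $1\le K_0\lesssim1$ such that
\[
\max_j\min_l\|\nu_l-\mu_j\|\le E_0:=K_0\rho(0)\le3K_0 .
\]
Steps 4 and 5 always return points with $\|\hat\mu_l-\nu_l\|\le E_0$. If one of their operations is undefined or infeasible, we set $\hat\mu_l=\nu_l$. Therefore $E\le2E_0$, which proves (i).

From now on assume $\Gamma\ge K_1\rho(0)$. For $K_1$ large, we may relabel so that $\|\nu_j-\mu_j\|\le E_0\le\Gamma/4$ for all $j$.

\paragraph{Step 4: bounded tags.}
Rebuild the gates with $\mathcal C=\{\nu_1,\dots,\nu_k\}$ and $R_0=3K_0$. From here on, $H\lesssim1$, $G_i$, $\Lambda_{ij}$ and $w_{ij}$ refer to these gates, with $c=\nu_i$.

Lemma \ref{lem.dir}, applied to the differences of the pilots, gives a unit vector $v$ such that the numbers $\pi_j=\langle v,\nu_j\rangle$ satisfy $|\pi_i-\pi_j|\ge\|\mu_i-\mu_j\|/k^2$. Put
\[
\gamma=\min\Big\{1,\ \min_{i\ne j}\frac{|\pi_i-\pi_j|}{8rH}\Big\},\qquad
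B=8rH\gamma^{-1/(q-1)},\qquad Q=\frac{1+1/r}{\gamma}.
\]
Note that $Q^t\le3\gamma^{-t}$ for $t\le r$. Let $s=\min\{1,\Gamma/K_1\}$. If $K_1\ge8rk^2(16kr)^2H$, then
\begin{equation}\label{eq.gam}
E_0\le H\gamma/2,\qquad \gamma\ge\min\{1,(16kr)^2s\}\ge s\ge\epsilon^{1/r}.
\end{equation}

Let $\psi$ be an antiderivative of the indicator of $\bigcup_j[\pi_j-B,\pi_j+B]$. It is 1-Lipschitz, and its range has length at most $2kB$. The tag of block $t$ is $Y_t=\psi(\langle v,X_t\rangle)$. Let $y_j$ be its mean in cluster $j$, and put $\psi_j=\psi(\pi_j)$. In cluster $j$, Lemma \ref{lem.gate} gives
\begin{equation}\label{eq.tag}
|y_j-\psi_i|\le\|Y_1-\psi_i\|_{L^q}\le H\Lambda_{ij}.
\end{equation}
Moreover $|\psi(x)-\psi_j-(x-\pi_j)|\le(|x-\pi_j|-B)_+\le|x-\pi_j|^qB^{1-q}$. Hence $|y_j-\psi_j|\le E_0+H^qB^{1-q}\le H\gamma$. In other words,
\[
y_j\in I_j:=[\psi_j-H\gamma,\psi_j+H\gamma].
\]

For $i\ne j$ we have $|\psi_i-\psi_j|\ge\min\{|\pi_i-\pi_j|,B\}\ge8rH\gamma$. So any $a\in I_i$ and $a'\in I_j$ satisfy $|a-a'|\ge\frac12\min\{|\pi_i-\pi_j|,B\}$. Together with $\|\mu_i-\mu_j\|\le H\Lambda_{ij}$, this yields
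\begin{equation}\label{eq.gap}
|a-a'|\ge4rH\gamma,\qquad 1+\frac{3H}{|a-a'|}\le Q,\qquad \|\mu_i-\mu_j\|\lesssim\Lambda_{ij}|a-a'|.
\end{equation}

For each $i$, give the affine functions on $\R$ the norm $|\ell(\psi_i)|+H|\ell'|$, and apply Lemma \ref{lem.clip} to $G_i\prod_{t\le r}\ell_t(Y_t)$. These forms have norm at most $B_0=(2kB/H)^r$. We thus estimate $\sum_jw_{ij}[y_j]$ within a known bound
\begin{equation}\label{eq.eps}
\epsilon''\lesssim\min\big\{\alpha^{1/q'},\ \alpha(16kr)^r\gamma^{-r/(q-1)}\big\}+\xi .
\end{equation}
Choose $\hat y_j\in I_j$ and real numbers $w_{ij}'$ such that $\sum_jw'_{ij}[\hat y_j]$ is within $\epsilon''$ of the estimate for every $i$. The true values are again feasible. The fitted and true forms then differ by at most $2\epsilon''$.

Evaluate this difference at gate $j$ on the following $r$ affine functions. The first is $y-\hat y_j$, which has norm at most $2H$. The others are $(y-a)/(y_j-a)$ for $a=y_l$ and for $a=\hat y_l$, where $l\ne j$. Each of these has norm at most $1+2H/|y_j-a|$. The product vanishes at all fitted points and at all true points other than $y_j$. By \eqref{eq.w} and \eqref{eq.gap},
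\begin{equation}\label{eq.y}
|y_j-\hat y_j|\lesssim\epsilon''Q^{k-1}\prod_{l\ne j}\Big(1+\frac{2H}{|y_j-\hat y_l|}\Big).
\end{equation}

\paragraph{Step 5: signed memberships.}
Fix $i\in[k]$. Define a polynomial $P_i$ and the signed membership $W_i$ of a machine by
\[
P_i(y)=\prod_{l\in[k]\setminus\{i\}}\frac{y-\hat y_l}{\psi_i-\hat y_l},\qquad
W_i=G_i\prod_{l\in[k]\setminus\{i\}}\frac{Y_l-\hat y_l}{\psi_i-\hat y_l}.
\]
The factors of $W_i$ use distinct blocks, and none uses the block $X_i$. Put $a_j=w_{ij}P_i(y_j)$, with the weights of the fifth cohort. By \eqref{eq.gap}, $P_i(y_i)\ge(1-\frac1{4r})^{k-1}\ge\frac12$, so $a_i\ge p/4$.

For $j\ne i$, substituting \eqref{eq.y} gives
\[
|P_i(y_j)|\,|\psi_i-\hat y_j|
\lesssim\epsilon''Q^{k}\prod_{l\ne i,j}\frac{|y_j-\hat y_l|+2H}{|\psi_i-\hat y_l|}
\le\epsilon''Q^{2k-2}\Lambda_{ij}^{k-2}.
\]
In the first inequality we bounded the factor $l=i$ of \eqref{eq.y} by $Q$. In the second, \eqref{eq.tag} and \eqref{eq.gap} bound each ratio by $1+3H\Lambda_{ij}/|\psi_i-\hat y_l|\le\Lambda_{ij}Q$. Now \eqref{eq.w} and the last part of \eqref{eq.gap} give
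\begin{equation}\label{eq.leak}
\sum_{j\ne i}|a_j|\,\|\mu_j-\mu_i\|\lesssim E_1:=\epsilon''\gamma^{1-r}.
\end{equation}

If $\zeta\gamma^{1-k}\le\zeta^{1/2}$, put $V'=\R^{kd}$ and $E_2=\zeta\gamma^{1-k}$. Otherwise put $V'=V$ and $E_2=\epsilon\gamma^{1-k}$. Let $\tilde\mu_j=\Pi_{V'}\mu_j$. Apply Lemma \ref{lem.clip} to the vectors
\[
\frac{W_i}{2HQ^{k-1}}\,\big(1,\ \Pi_{V'}(X_i-\nu_i)\big)\in\R\times V',
\]
viewed as linear forms. After rescaling, this gives $\hat a\in\R$ and $\hat b\in V'$ with
\[
\Big|\hat a-\sum_ja_j\Big|+\Big\|\hat b-\sum_ja_j(\tilde\mu_j-\nu_i)\Big\|\lesssim E_2 .
\]
The output $\hat\mu_i$ minimizes $\|\hat b-\hat a(x-\nu_i)\|$ over the ball $\|x-\nu_i\|\le E_0$.

The point $\tilde\mu_i$ lies in this ball, because $\nu_i\in V'$. By \eqref{eq.leak} and $E_0\lesssim1$, its objective value is $\lesssim E_1+E_2$. Hence $|\hat a|\,\|\hat\mu_i-\tilde\mu_i\|\lesssim E_1+E_2$. Since $E_0\le\Gamma$, inequality \eqref{eq.leak} also gives $|\hat a-a_i|E_0\lesssim E_1+E_2$. Therefore
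\[
\frac p4\|\hat\mu_i-\tilde\mu_i\|\le|\hat a|\,\|\hat\mu_i-\tilde\mu_i\|+2|\hat a-a_i|E_0\lesssim E_1+E_2 .
\]

\paragraph{Collecting the terms.}
If $V'=V$, then \eqref{eq.gam} gives $E_2\le\epsilon^{k/r}\le\zeta^{1/2}$. With \eqref{eq.sub}, both choices of $V'$ therefore satisfy
\[
E_2+\|\mu_i-\tilde\mu_i\|\lesssim\min\{\zeta^{1/2},\zeta\gamma^{1-k}\}\le\rho(s).
\]
If $\gamma=1$, then $E_1\lesssim\epsilon\le\zeta\le\rho(s)$. If $\gamma<1$, then $\gamma\ge(16kr)^2s$. Since $2(rq'-1)\ge r$, the bound \eqref{eq.eps} gives
\[
E_1\lesssim\alpha(16kr)^r\gamma^{1-rq'}+\xi\gamma^{1-r}\le\alpha s^{1-rq'}+\xi s^{1-r}.
\]
As $s\ge\epsilon^{1/r}$, these are exactly the first two terms of $\rho(s)$. Thus $\|\hat\mu_i-\mu_i\|\lesssim\rho(s)$. Choosing $K_1$ larger than the implied constant proves (ii). \qed

\section{Proof of Theorem \ref{thm.lower}}\label{app.lower}

In this appendix, $c$ and $C$ denote small and large positive constants that depend only on $k$. By scaling and translation, assume that $\lambda_F=1$, $\sigma^2=n$ and $\Theta$ is centered at the origin. Then $\theta_j^*$ is the mean of $\mathcal D_j^*$, the covariance must be at most $nI$, and $s=\min\{1,\Delta_0\}$. Every machine has exactly $n$ points. One-dimensional examples are placed on the first coordinate axis, spanned by $\mathbf e_1$. It suffices to prove the bound for each term of the rate separately, skipping terms that vanish when $\alpha=0$.

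\subsection{Reduction to testing}

A configuration consists of $k$ distributions and weights $w_j\ge0.9/k$ that sum to one. Given a configuration, make each machine Byzantine with probability $\beta=\alpha/100$, and otherwise assign it to cluster $j$ with probability $w_j$. By the inequalities of Markov and Hoeffding, the resulting instance meets the size constraints of Section \ref{setup} with probability at least $0.98$. The data of a normal machine has law $P=\sum_jw_j(\mathcal D_j^*)^{\otimes n}$.

\begin{lemma}\label{lem.test}
Suppose the means of two configurations together contain $k+1$ points at mutual distance at least $\eta$. Suppose also that $\mathrm{TV}(P,P')\le\alpha/100$ or $\chi^2(P'\|P)\le1/(10m)$. Then every algorithm has $\dist\ge\eta/2$ with probability at least $1/4$ on some instance of one of the configurations.
\end{lemma}

\begin{proof}
No set of $k$ points has $\dist<\eta/2$ for both configurations. The Byzantine machines will follow the protocol on fake data.

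In the first case we use the construction of \cite{cgr}. The fake data has law $\frac{1-\beta}\beta(P'-P)_+$ under the first configuration and $\frac{1-\beta}\beta(P-P')_+$ under the second, each completed to a probability measure by the same remainder. The two experiments are then identical.

In the second case the fake data has law $P$ or $P'$, respectively. By Pinsker's inequality, the two experiments are at total variation distance at most $\sqrt{1/20}$.

In both cases, one configuration has error probability at least $0.38$. Discarding the instances that violate the size constraints costs at most $0.02$.
\end{proof}

We use two families of distributions.

\paragraph{Rare jumps.}
Let $h,\eta\in(0,1]$ and $x_j,t_j\in[0,1]$. In cluster $j$, let $z=n/h$ with probability $h^2x_j/(2n)$, let $z=n/\eta$ with probability $\eta^2t_j/(2n)$, and let $z=0$ otherwise. The mean is $(hx_j+\eta t_j)/2$, and the second moment is at most $n$. Write
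\[
\mathcal D_j^*=\delta_0+\frac{h^2x_j}{2n}(\delta_{n/h}-\delta_0)+\frac{\eta^2t_j}{2n}(\delta_{n/\eta}-\delta_0)
\]
and expand the $n$-th tensor power. For two configurations with the same $h$ and $\eta$, this gives
\begin{equation}\label{eq.tv}
\mathrm{TV}(P,P')\le\sum_{a,b\ge0}\frac{h^{2a}\eta^{2b}}{a!\,b!}\Big|\sum_jw_jx_j^at_j^b-\sum_jw_j'(x_j')^a(t_j')^b\Big|.
\end{equation}

\paragraph{Gaussians.}
Let $\mathcal D_j^*=\mathcal N(\theta_j,nI)$. The sample mean is sufficient and has law $\mathcal N(\theta_j,I)$, with density $\varphi_{\theta_j}$. Suppose $P$ gives weight $1/k$ to the mean $0$, so that its density is at least $\varphi_0/k$. The identity $\int\varphi_\theta\varphi_{\theta'}/\varphi_0=e^{\langle\theta,\theta'\rangle}$ gives the standard bound \cite{wy,doss}
\begin{equation}\label{eq.chi}
\mathrm{TV}(P,P')^2\le\chi^2(P'\|P)\le k\sum_{a\ge1}\frac1{a!}\Big\|\sum_jw_j\theta_j^{\otimes a}-\sum_jw_j'(\theta_j')^{\otimes a}\Big\|_F^2 .
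\end{equation}

\subsection{Small separation}

Put $h_0=4(k+1)\Delta_0$ and assume $h_0\le1$, so that $h_0=4(k+1)s$. Let $x_j=j/(k+1)$ and $w_j=1/k$.

Consider the map from $k$ weights and $k$ points to their moments of orders $0,\dots,r$. At $(w,x)$, its Jacobian is a confluent Vandermonde matrix with rescaled columns, so it is invertible. By the inverse function theorem, there is a smooth curve $(w(\gamma),x(\gamma))$, $0\le\gamma\le c$, starting at $(w,x)$, along which the moments of order below $r$ are constant and the $r$-th moment increases by $\gamma$.

Some $x_j(\gamma)$ has nonzero derivative at $0$. Otherwise the moments of orders $0,\dots,k-1$ would force the derivative of $w(\gamma)$ to vanish too. For small $c$, the following therefore hold.
\begin{itemize}
\item The weights are at least $0.9/k$, and the points lie in $[0,1]$ and are $\frac1{2(k+1)}$-separated.
\item The supports at $0$ and $\gamma$ together contain $k+1$ points at mutual distance at least $c\gamma$.
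\item The moments of order $a\ge r$ change by at most $Ca\gamma$.
\end{itemize}
The statements about moments remain true if all points are shifted by $-x_1$.

\paragraph{(a) The first term of $\rho_2$.}
Use rare jumps with $t_j=0$ and $h=\max\{h_0,\alpha^{1/(2r)}\}$, and compare the curve at $0$ and at $\gamma=c\alpha h^{-2r}$. Both configurations are $\Delta_0$-separated. By \eqref{eq.tv}, $\mathrm{TV}\le C\gamma h^{2r}\le\alpha/100$. Lemma \ref{lem.test} gives an error of order
\[
\gamma h\ge c\min\{\alpha^{1/(2r)},\alpha s^{1-2r}\}.
\]

\paragraph{(b) The second term, and the first term of $\rho_\infty$.}
Let $\epsilon\in\{\alpha,m^{-1/2}\}$, $h=\max\{h_0,\epsilon^{1/r}\}$ and $\gamma=c\epsilon h^{-r}$. Use Gaussians with weights $w_j(\gamma)$ and means $h(x_j(\gamma)-x_1)\mathbf e_1$, and compare with $\gamma=0$. By \eqref{eq.chi}, $\chi^2\le C\gamma^2h^{2r}\le(\epsilon/100)^2$. Lemma \ref{lem.test} gives the error
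\[
c\min\{\epsilon^{1/r},\epsilon s^{1-r}\}.
\]
This is at least $c\min\{\epsilon^{1/2},\epsilon s^{1-k}\}$. So it also covers the third term when $\zeta=\alpha$, and when $\zeta=\sqrt{(d+1)/m}$ with $d\le C$.

For the remaining two cases, use equal weights and put $b_j=(-1)^j\binom{k-1}{j-1}2^{-k}$. Then $2^{-k}\le|b_j|\le\frac12$, and $\sum_jb_jg(x_j)=0$ for every polynomial $g$ of degree at most $k-2$.

\paragraph{(c) The third term when $\zeta=\sqrt\alpha$.}
If $h_0\le\alpha^{1/(2r)}$, then (a) already gives $c\alpha^{1/(2r)}\ge c\alpha^{1/4}$. Otherwise use rare jumps with $h=h_0$ and $\eta=c\sqrt\alpha\,h^{1-k}\le ch^k$. Compare $t_j=\frac12+b_j$ with $t_j'=\frac12-b_j$. Both configurations are $\Delta_0$-separated, because $\eta\le ch$.

In \eqref{eq.tv}, the terms with $b=0$ vanish, and so do those with $b=1$ and $a\le k-2$. Hence
\[
\mathrm{TV}\le C(\eta^2h^{2k-2}+\eta^4)\le\alpha/100 .
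\]
Lemma \ref{lem.test} gives an error of order $\eta\ge c\sqrt\alpha\,s^{1-k}$.

\paragraph{(d) The third term when $\zeta=\sqrt{(d+1)/m}$ and $d\ge C$.}
For $v\perp\mathbf e_1$ with $\|v\|\le\eta\le1$, let $P_v$ be the Gaussian configuration with means $h_0(x_j-x_1)\mathbf e_1+b_jv$. It is $\Delta_0$-separated.

In the moment tensor of order $a$, the part linear in $v$ vanishes for $a\le k-1$. So this tensor differs from that of $P_0$ by at most $a\eta h_0^{k-1}+2^a\eta^2$ in Frobenius norm. By \eqref{eq.chi},
\[
\chi^2(P_v\|P_0)\le C(\eta^2h_0^{2k-2}+\eta^4).
\]
This is at most $d/(100m)$ for $\eta=c\min\{\zeta^{1/2},\zeta s^{1-k}\}$.

Draw $v$ uniformly from an $\eta/2$-separated subset of the ball of radius $\eta$ in $\mathbf e_1^\perp$ with at least $2^{d-1}$ elements. Let the Byzantine machines draw their data from $P_v$ as well. The mutual information between $v$ and all the data is at most $d/100$. The first mean is $b_1v$, so any output has $\dist<|b_1|\eta/4$ for at most $k$ values of $v$. By Fano's inequality for lists, this happens with probability at most
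\[
\frac{d/100+\log2}{\log(2^{d-1}/k)}\le\frac12 .
\]
After discarding instances that violate the size constraints, the error is at least $c\eta$ with probability at least $1/4$.

\subsection{Large separation}

If $h_0>1$, then $s\ge c$ and $\rho_q(s)\le C\zeta$. Use equal weights, fix the means of clusters $j\ge2$ at $(j-1)(\Delta_0+2)\mathbf e_1$, and move only the first cluster.

Let its distribution be $\delta_0$, or let $z=n/\eta$ with probability $\eta^2/n$ and $z=0$ otherwise. The means differ by $\eta$, and $\mathrm{TV}\le\eta^2$. Taking $\eta=\sqrt\alpha/10$ in Lemma \ref{lem.test} gives the error $c\sqrt\alpha$.

For Gaussians whose first mean is $v$ with $\|v\|\le1$, \eqref{eq.chi} gives $\chi^2(P_v\|P_0)\le2\|v\|^2$. Lemma \ref{lem.test} yields the errors $c\alpha$ and $c/\sqrt m$. The argument in (d) yields $c\sqrt{d/m}$ for $d\ge C$. This covers all terms. \qed

\section{Proof of Theorem \ref{thm.poly}}\label{app.poly}

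Step 1 takes polynomial time. The nets, searches and feasibility problems in Steps 3 and 4, and in Step 5 when $V'=V$, have sizes that depend only on $p$. It remains to replace Lemma \ref{lem.clip} in Step 2, and in Step 5 when $V'=\R^{kd}$.

In these two places, flatten the forms into vectors $Z_i\in\R^h$ with $h\le k^2d^2$. Normal machines satisfy $\E Z_iZ_i^\top\preceq I$. In Step 5 this is the moment condition itself. In Step 2 the second moment matrix in cluster $j$ is $(\E G_c)\,\Sigma\otimes\Sigma$, where $\Sigma=H^{-2}\E(X_1-c)(X_1-c)^\top$. Lemma \ref{lem.gate} gives $\Sigma\preceq\Lambda_{cj}^2I$ and $\E G_c\le\Lambda_{cj}^{-4k}$.

We use a packing semidefinite program in the spirit of \cite{cdg}. Put $u'=u+\log(3Jh)$, and replace $Z_i$ by zero whenever $\|Z_i\|^2>M/u'$. Then maximize $\sum_ia_i$ over $a\in[0,1]^M$ subject to $\sum_ia_iZ_iZ_i^\top\preceq6MI$, and return $M^{-1}\sum_ia_iZ_i$.

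A normal vector is replaced with probability at most $hu'/M$. By the Cauchy--Schwarz inequality, its mean moves by at most $\sqrt{hu'/M}$. Bernstein's inequality in each coordinate shows that $M^{-1}\sum_{i\text{ normal}}Z_i$ is within $\mathcal O(\sqrt{hu'/M})$ of its mean, except with probability $2he^{-u'}$.

By the matrix Chernoff bound \cite{tropp}, the indicator vector of the normal machines is feasible, except with probability $h(e/6)^{6u'}\le he^{-u'}$. Optimality then gives
\[
\sum_{i\text{ normal}}(1-a_i)\le\sum_{i\text{ Byzantine}}a_i\le2\alpha M+3u .
\]
Apply the Cauchy--Schwarz inequality to each of these two groups. The output is within $2\sqrt{6(2\alpha+3u/M)}$ of $M^{-1}\sum_{i\text{ normal}}Z_i$.

So with probability at least $1-e^{-u}/J$, the Euclidean error is $\mathcal O(\sqrt{\alpha+hu'/M})$. This also bounds the error in operator norm. In every iteration, $hu'\lesssim d^2\log(2dT/\delta)$. The rest of Appendix \ref{app.upper} uses $d$ only through $\zeta$ and the lower bound on $M$, so it applies unchanged. \qed

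\end{document}
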